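# Stratified Prediction-Powered Inference Is Nearly Optimal Among All Labeling Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference (PPI) estimates the mean human rating of a model from many automatic ratings and a few human ones. Stratifying the human labels helps. It has been unclear how to choose the strata, and how much more could be gained from adaptive labeling or nonlinear estimation. We answer both questions for every assumption that consists of upper bounds on second moments of the autorater's errors or of their pairwise differences. This covers variance bounds on overlapping subdomains, itemwise error bounds, Lipschitz conditions, smoothness on a similarity graph, and all combinations of these. On a pool of $N$ items, any worst-case accuracy attainable with $n$ labels is attained by stratified PPI with $O(n\log^2N)$ labels, all chosen in advance. The strata can be computed in polynomial time. The overhead falls to $O(\log N)$ if the number of constraints is bounded, or if they are only assumed to hold on average. We prove that this $\log N$ is sharp, and that $\log^2N$ is sharp up to a factor $(\log\log N)^2$. If the moment bounds are unknown, one pilot sample replaces them at an additive cost of second order in the budget.

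## 1 Introduction

Human ratings are the main expense in evaluating a language model. An automatic rater, or *autorater*, can score a whole pool of outputs cheaply, but its average may be biased. PPI [1, 2] removes the bias by measuring the autorater's error on a small labeled sample.

Fisch et al. [15] observed that this error behaves differently in different parts of the pool. Their method, StratPPI, splits the pool into strata, divides the labels among them, and corrects the autorater within each. They derive the best weights and allocation for a fixed partition into a fixed number of strata.

Two questions remain. The first is which partition to use. An evaluator may know something about the autorater by language, by topic, by confidence score and by similarity of prompts. These structures overlap, and their common refinement can have more cells than there are labels. The second is whether stratification is the right method at all. One could choose each label after seeing the earlier ones, use a quasi-Monte Carlo design, or fit a flexible model of the error. Optimizing over stratified designs says nothing about these competitors.

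We show that, for a broad family of assumptions, none of them can do much better.

- **Near-optimality (Theorem 1).** Under any second-moment assumption, a stratified design matches every procedure with at most $O(\log^2N)$ times as many labels. For $M$ constraints, it is computable in time polynomial in $N$ and $M$.
- **Unknown bounds (Theorem 2).** A two-stage version competes with the best procedure that is told the true values of the moments in advance.
- **Sharpness (Theorem 3).** Both logarithms are needed, up to $\log\log N$ factors.

The main step is a lower bound for arbitrary procedures. If no random stratified design works, duality gives a Euclidean embedding of the pool that satisfies the constraints and cannot be clustered well. We round this embedding into $2n$ error patterns with disjoint supports. Every choice of signs for the patterns satisfies all the constraints at once, and $n$ labels can reveal only half of the signs.

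## 2 Related Work

For means, PPI is the difference estimator of survey sampling [25]. Optimal allocation goes back to Neyman [27], and optimal stratum boundaries to Dalenius [11]. Recent work builds strata by clustering predictions [16], by decision trees [28], or by combinatorial search [6]. Other work optimizes the allocation or the labeling probabilities [9, 23, 26, 30]. These papers optimize within a family of designs and estimators. Our benchmark is the family of all procedures.

Minimax results are known for particular assumptions. Examples are a bound on the population variance [8] and, among unbiased estimators, itemwise bounds [3]. For Lipschitz functions on a cube of fixed dimension, stratified sampling attains the optimal rate [5, 18]. Das and Kempe [12] treat a single sample in a metric space.

The closest earlier work is by Dereich, Müller-Gronbach and Ritter [13]. For Lipschitz functions on a Banach space, they bound the optimal randomized error above by quantization numbers, and below by differences of consecutive quantization numbers. These bounds match under suitable regular decay. Corollary 2 below covers all second-moment classes and needs no differences. Theorem 1 is also a sampling counterpart of the theorem of Donoho, Liu and MacGibbon [14], that linear estimators are nearly minimax over orthosymmetric, quadratically convex sets.

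Several of our tools are borrowed. The local radii and the greedy clustering come from facility location [24, 4], and the shells from coreset constructions [10]. Rounding by the largest of many Gaussian projections comes from higher-order Cheeger inequalities [22]; see also [21, 7]. Margin functions of Voronoi cells appear as hard instances in [13], and the random-sign argument is Bakhvalov's [5]. The outer loop of our algorithm is online gradient ascent [29]. The competitor in Theorem 3 is a finite version of a random lattice rule [20].

## 3 Preliminaries

Let $\mathcal X$ be a pool of $N\ge2$ items, and write $\mu(g)=N^{-1}\sum_xg(x)$. Item $x$ has a known autorater score $f(x)$ and a real human label $y(x)$, revealed on request. The autorater's error is $\Delta=y-f$, and the target is
$$\theta=\mu(y)=\mu(f)+\mu(\Delta).$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. Proofs are in Appendix A.

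### 3.1 Stratified designs

A *stratified design* $D$ is a partition $\mathcal A_1,\dots,\mathcal A_K$ of $\mathcal X$ with sample sizes $n_k\ge1$. Put $w_k=|\mathcal A_k|/N$. Draw $n_k$ independent uniform items $X_{ik}$ from each stratum, and report
$$\hat\theta=\mu(f)+\sum_k\frac{w_k}{n_k}\sum_{i=1}^{n_k}\Delta(X_{ik}).$$
This is StratPPI with all autorater weights equal to one. It is unbiased for every $\Delta$, with variance
$$V_D(\Delta)=\sum_k\frac{w_k^2\,\sigma_k(\Delta)^2}{n_k},$$
where $\sigma_k(\Delta)^2$ is the variance of $\Delta$ on $\mathcal A_k$. A *random* stratified design draws $D$ before any labeling. Its mean squared error is $\mathbb E V_D(\Delta)$.

### 3.2 Second-moment assumptions

Add a dummy item $o$ with $\Delta(o)=0$, and let $\mathcal X_o=\mathcal X\cup\{o\}$.

**Definition 1.** A *second-moment form* is a function
$$\mathcal E(\Delta)=\sum_{\{x,x'\}\subset\mathcal X_o}c_{xx'}\big(\Delta(x)-\Delta(x')\big)^2,\qquad c_{xx'}\ge0.$$
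A *second-moment class* is a set $\mathcal F=\{\Delta:\mathcal E_j(\Delta)\le1\text{ for all }j\}$ defined by $M\ge1$ such forms. We allow $M=\infty$, and write
$$\Lambda=\log\big(2\min\{M,N\}\big).$$

**Example 1.** Any combination of the following defines a second-moment class.

- Bounds on the variance or mean square of $\Delta$ on subdomains, which may overlap. Variance bounds on disjoint subdomains give the setting of Neyman allocation.
- Itemwise bounds on $|\Delta(x)|$, for instance derived from confidence scores.
- Pairwise bounds on $|\Delta(x)-\Delta(x')|$, such as Lipschitz or Hölder conditions in any embedding, with or without additive slack.
- Bounds on the average squared difference across the edges of a weighted graph.

More generally, the array of squared differences may be confined to any nonempty closed convex set that is closed under decreasing entries. Such a set is cut out by half-spaces with nonnegative coefficients. Bounds on moments of order greater than two are therefore included.

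Replacing squares by squared norms extends $\mathcal E$, $\sigma_k$ and $V_D$ to maps $\varphi$ from $\mathcal X_o$ to a Hilbert space with $\varphi(o)=0$. We call $\varphi$ *admissible* if $\mathcal E_j(\varphi)\le1$ for all $j$. Every $\Delta\in\mathcal F$ is admissible. So is a vector-valued error that satisfies the constraints. So is a random error with $\mathbb E\,\mathcal E_j(\Delta)\le1$ for all $j$, viewed as a map into $L^2$.

### 3.3 The benchmark

An *$n$-label procedure* requests at most $n$ labels and returns an estimate. It may know $\mathcal F$, use randomness, choose items adaptively, and apply any measurable estimator. Define
$$\varepsilon_n(\mathcal F)=\inf\Big\{\varepsilon:\text{ some $n$-label procedure has }\ \mathbb P(|\hat\theta-\theta|\le\varepsilon)\ge\tfrac23\ \text{ for all }\Delta\in\mathcal F\Big\}.$$
Define $\bar\varepsilon_n\ge\varepsilon_n$ in the same way, but require the guarantee for every random $\Delta$ that satisfies the constraints in expectation.

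The quantity $\varepsilon_n$ bounds the usual criteria from below. By Markov's inequality, every $n$-label procedure has worst-case mean squared error at least $\varepsilon_n^2/3$. Likewise, every $n$-label confidence interval with 90% coverage on $\mathcal F$ has worst-case expected length at least $2\varepsilon_n/5$.

## 4 Near-optimal stratified prediction-powered inference

### 4.1 A stratified design that matches every procedure

**Theorem 1.** *Let $\mathcal F$ be any second-moment class, and let $n,B$ be positive integers. There is a random stratified design with the following properties.*

1. *Every realization has $K\le Cn\log N$ strata, uses at most $2B+K$ labels, and satisfies $n_k\ge Bw_k$.*
2. *For every admissible $\varphi$, and in particular for every $\Delta\in\mathcal F$,*
$$\mathbb E V_D(\varphi)\le C\,\frac{n\log(2n)}{B}\,\min\big\{\Lambda\varepsilon_n^2,\ \bar\varepsilon_n^{\,2}\big\}.$$

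*If $M$ is finite and $\mathcal F$ is bounded, Algorithm 1 finds such a design in time polynomial in $N$ and $M$, in real arithmetic.*

Choosing $B$ to cancel the prefactor gives the comparison of label budgets.

**Corollary 1.** *Stratified PPI attains mean squared error at most $\varepsilon_n^2$ on $\mathcal F$ with*
$$O\big(n\log N+n\Lambda\log(2n)\big)=O(n\log^2N)$$
*labels. This is $O(n\log N)$ for bounded $M$. For any $M$, it attains mean squared error at most $\bar\varepsilon_n^{\,2}$ with $O(n\log N)$ labels.*

With a constant factor more labels, the error is at most $\varepsilon_n$ with probability $3/4$. The median of $O(\log(2/\alpha))$ repetitions then gives a confidence interval of half-width $\varepsilon_n$ with finite-sample coverage $1-\alpha$ on $\mathcal F$.

If the assumption is wrong, the estimator remains unbiased. Since $n_k\ge Bw_k$, its variance never exceeds that of unstratified PPI with weight one and $B$ labels.

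Independent rater noise incurs no logarithmic overhead. For any $B'$, we can ensure $n_k\ge B'w_k$ with at most $B'+K$ extra labels. Centered noise of variance at most $s^2$ then adds at most $s^2/B'$ to the variance.

### 4.2 Choosing the strata

Fix a map $\varphi$ and put $d(x,x')=\|\varphi(x)-\varphi(x')\|$. For $\tau\ge0$ define the local radius
$$r_\tau(x)=\min\Big\{d(x,o),\ \min_{\emptyset\ne\mathcal T\subset\mathcal X}\max\Big(\frac{\tau N}{|\mathcal T|},\ \max_{x'\in\mathcal T}d(x,x')\Big)\Big\}.\tag{1}$$
The radius is small where the pool is dense. The subroutine below clusters the pool at this local scale. The main loop searches for embeddings on which the designs found so far perform badly.

---

**Algorithm 1: Strata for a second-moment class**

**Subroutine** $\mathrm{Stratify}(\varphi)$, with $L=800n$.

1. If $\varphi$ takes at most $L$ distinct nonzero values, set $\tau=0$. Otherwise find $\tau>0$ with $\mu(r_\tau)=L\tau$. Put $r=r_\tau$.
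2. Start with the set of centers $Z=\{o\}$. Visit the items in order of increasing $r$, adding $x$ to $Z$ whenever $d(x,Z)>4r(x)$.
3. Assign each item to a nearest center. Put $\rho(x)=d(x,Z)$ and $\bar\rho=\mu(\rho)$. Split each cluster into shell $0$, where $\rho\le\bar\rho$, and shells $s\ge1$, where $2^{s-1}\bar\rho<\rho\le2^s\bar\rho$. The nonempty pieces are the strata.
4. Put $\bar\sigma=\sum_kw_k\sigma_k(\varphi)$ and $n_k=\lceil Bw_k\max\{1,\sigma_k(\varphi)/\bar\sigma\}\rceil$, with $0/0=0$.

**Main loop.** Identify quadratic forms with matrices, in coordinates where $M^{-1}\sum_j\mathcal E_j=I$. The Gram matrices of admissible maps form the set $\mathcal C=\{\Gamma\succeq0:\langle\mathcal E_j,\Gamma\rangle\le1\ \forall j\}$.

1. Set $T=(MN)^2$, $\Gamma_0=I/(MN)$ and $\Gamma_1=0$.
2. For $t=1,\dots,T$:
   - Apply Stratify to a map with Gram matrix $(\Gamma_t+\Gamma_0)/2$. Call the design $D_t$ and its variance form $V_t$. If $V_t=0$, return $D_t$.
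   - Let $\Gamma_{t+1}\in\mathcal C$ be within $1/T$ of the projection of $\Gamma_t+V_t/(\sqrt T\|V_t\|_F)$ onto $\mathcal C$, in Frobenius norm.
3. Return $D_t$ with probability proportional to $1/\|V_t\|_F$.

---

The same number $\tau$ bounds the variance of the design from above and the error of every procedure from below.

**Proposition 1.** *For every $\varphi$, Stratify selects at most $2L$ centers besides $o$, and $\bar\rho\le4L\tau$. Its design satisfies part 1 of Theorem 1, and $V_D(\varphi)\le(12L\tau)^2/B$.*

**Proposition 2.** *If $\varphi$ is admissible, then $n\tau^2\le C\log(2n)\min\{\Lambda\varepsilon_n^2,\bar\varepsilon_n^{\,2}\}$.*

These bounds also identify what makes an evaluation problem hard. Let
$$Q_k=\sup_{\varphi\text{ admissible}}\ \ \min_{Z\subset\mathcal X,\ |Z|\le k}\ \mu\big(d(\cdot,Z\cup\{o\})\big)$$
be the largest $k$-median cost of an admissible embedding.

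**Corollary 2.** *For every second-moment class,*
$$\varepsilon_n\ge\frac{c\,Q_{1600n}}{\sqrt{n\Lambda\log(2n)}}\qquad\text{and}\qquad\varepsilon_{2n}\le\frac{3Q_n}{\sqrt n}.$$

For bounded $M$, the factors in these inequalities do not grow with the pool size.

### 4.3 When the bounds are unknown

Fisch et al. set their allocation from autorater confidence scores, and report that it suffers when those scores are miscalibrated. It is easier to name the moments that might matter than to know their values. Fix forms $\mathcal E_1,\dots,\mathcal E_M$, and for $\Delta\in[-1,1]^{\mathcal X}$ let
$$\mathcal F_\Delta=\big\{\Delta'\in[-1,1]^{\mathcal X}:\ \mathcal E_j(\Delta')\le\mathcal E_j(\Delta)\text{ for all }j\big\}.$$
This is the tightest true assumption that can be stated as upper bounds on these forms.

**Theorem 2.** *Let $B\ge Cn\log(2n)\log N$ be an integer. There is an unbiased two-stage stratified procedure that knows only the forms, uses at most $6B$ labels, and satisfies*
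$$\mathbb E(\hat\theta-\theta)^2\le\varepsilon_n(\mathcal F_\Delta)^2+\frac{CM\log N}{B^2}\qquad\text{for every }\Delta\in[-1,1]^{\mathcal X}.$$

The first stage is a uniform pilot sample. It scores each of a finite list of designs using the pilot items that happen to share a stratum. The second stage runs the best-scoring design on fresh labels. The additive term decays as $B^{-2}$, whereas the variance of unstratified PPI decays as $B^{-1}$.

## 5 The price of stratification

The logarithms in Corollary 1 reflect a real advantage of other designs.

**Theorem 3.** *Each of the following holds for infinitely many $N$, with a suitable $n$ and a suitable bounded second-moment class $\mathcal F$.*

*(a) $M=1$, and every random stratified design with worst-case mean squared error at most $\bar\varepsilon_n^{\,2}$ on $\mathcal F$ needs a budget of at least $cn\log N$ labels.*

*(b) Every random stratified design with worst-case mean squared error at most $\varepsilon_n^2$ on $\mathcal F$ needs a budget of at least $cn(\log N/\log\log N)^2$ labels.*

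The worst-case overhead is therefore $\Theta(\log N)$ for boundedly many constraints, or for constraints in expectation. In general it is $(\log N)^{2-o(1)}$. One may take $f\equiv0$ in these examples, so tuning the autorater weights does not help.

Some restriction like Definition 1 is also needed. Under a bound on second derivatives on an interval, the optimal error is of order $n^{-5/2}$ [5]. Stratified sampling has root mean squared error at least of order $n^{-3/2}$ there, even for a linear function. For mixed-norm constraints with outer exponent below two, Heinrich [19] shows that adaptive procedures can beat all nonadaptive ones by a power of $n$.

## 6 Conclusion

When knowledge of an autorater consists of second-moment bounds, well-chosen strata capture its value up to a logarithmic or squared-logarithmic factor in labels. Adaptive selection, dependent sampling and nonlinear estimation cannot save more in the worst case. The strata are obtained by clustering embeddings that are consistent with the bounds.

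**Limitations.** The constants are large and we report no experiments, so the results do not rank methods at small budgets. The benchmark is worst-case over real-valued errors. It does not cover procedures that exploit labels being exactly binary, although $y(x)$ may be an expected binary rating. The procedure in Theorem 2 takes time exponential in $M$. A gap of $(\log\log N)^2$ remains in the general overhead.

## Appendix A: Proofs

We first prove four lemmas. The first turns separation at the local scale into separation in angle, for all scales at once.

**Lemma A.1.** *Let $d$ be the distance induced by a Hilbert-valued map on $\mathcal X_o$, and let $r\ge0$ be 1-Lipschitz for $d$. There is a map $\Psi$ from $\mathcal X_o$ to a Euclidean space such that*

*(a) $\|\Psi(x)\|=r(x)$;*

*(b) $\|\Psi(x)-\Psi(x')\|\le C_1d(x,x')$, with $C_1$ an absolute constant;*

*(c) $\langle\Psi(x),\Psi(x')\rangle\le r(x)r(x')/2$ whenever $d(x,x')\ge r(x)/2$.*

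*Proof.* For $s>0$ let
$$a_x(s)=\kappa\,\big(\min\{r(x)-s,\ 2s-r(x)\}\big)_+.$$
By scaling, there is an absolute constant $\kappa$ for which $\int_0^\infty a_x(s)^2\,ds/s=r(x)^2$. The function $a_x$ vanishes outside $(r(x)/2,r(x))$, whose $ds/s$-measure is at most $\log2$. Also $a_x(s)\le\kappa s$ and $|a_x(s)-a_{x'}(s)|\le\kappa d(x,x')$.

Gaussian kernels on a Hilbert space are positive semidefinite. Hence there is a map $\Psi$ with
$$\langle\Psi(x),\Psi(x')\rangle=\int_0^\infty a_x(s)a_{x'}(s)\exp\big(-4d(x,x')^2/s^2\big)\frac{ds}s.$$
This gives (a). Writing $d=d(x,x')$,
$$\|\Psi(x)-\Psi(x')\|^2=\int(a_x-a_{x'})^2\frac{ds}s+2\int a_xa_{x'}\big(1-e^{-4d^2/s^2}\big)\frac{ds}s\le(2+8)\kappa^2d^2\log2,$$
which gives (b). In case (c), the exponential is at most $e^{-1}$ on the support of $a_x$. The Cauchy–Schwarz inequality finishes the proof. ∎

Let $g_1,\dots,g_m$, with $m\ge2$, be independent standard Gaussian vectors in a Euclidean space. For a vector $u$, let $W(u)$ be an index maximizing $\langle g_i,u\rangle$. Let $G(u)$ be the largest of these $m$ values minus the second largest. Put $h=1/(20\sqrt{\log m})$, and for $a\in[-1,1]^m$ define
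$$F_a(u)=a_{W(u)}\min\{G(u),\,h\|u\|\}.$$
Ties do not matter, because $G=0$ at a tie.

**Lemma A.2.**

*(a) $\mathbb P(G(u)\ge h\|u\|)\ge0.9$.*

*(b) If $u,u'\ne0$ and $\langle u,u'\rangle\le\|u\|\|u'\|/2$, then $\mathbb P(W(u)=W(u'))\le Cm^{-1/6}$.*

*(c) For $u\ne u'$ there is a random variable $I(u,u')\ge\sup_a|F_a(u)-F_a(u')|$ with*
$$\mathbb E\exp\Big(\frac{I(u,u')^2}{16\|u-u'\|^2}\Big)\le2.$$

*Proof.* In (a) and (b) we may take unit vectors. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\xi^*$ be the maximum of $m$ independent standard normals, so that $\mathbb E\xi^*\le\sqrt{2\log m}$.

(a) By a shift of variable and Jensen's inequality, the probability is
$$m\int\phi(t+h)\Phi(t)^{m-1}dt=\mathbb E e^{-h\xi^*-h^2/2}\ge e^{-h\sqrt{2\log m}-h^2/2}\ge0.9.$$

(b) Let $t=\sqrt{(7/4)\log m}$. If the two indices agree, then either one of the two maxima is below $t$, or $\langle g_i,(u+u')/2\rangle\ge t$ for some $i$. The first event has probability at most
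$$2\Phi(t)^m\le2\exp\big(-cm^{1/8}/\sqrt{\log m}\big)\le Cm^{-1/6}.$$
Since $\|(u+u')/2\|^2\le3/4$, the second has probability at most $me^{-2t^2/3}=m^{-1/6}$.

(c) Put $v=u'-u$, $u_t=u+tv$ and $H(t)=\min\{G(u_t),h\|u_t\|\}$. The function $H$ is Lipschitz on $[0,1]$. Set $I=\int_0^1|H'(t)|\,dt$.

If $H$ has no zero, then $W(u_t)$ is constant, and $|F_a(u)-F_a(u')|\le|H(0)-H(1)|\le I$. If $H$ has a zero, then $|F_a(u)-F_a(u')|\le H(0)+H(1)\le I$.

Fix $t$ with $u_t\ne0$; this excludes at most one value. Almost surely the numbers $\langle g_i,u_t\rangle$ are distinct and $G(u_t)\ne h\|u_t\|$. Let $i,i'$ index the two largest. Write $v=\zeta u_t/\|u_t\|+v_\perp$ with $v_\perp\perp u_t$. If $G(u_t)>h\|u_t\|$, then $H'(t)=h\zeta$. Otherwise
$$H'(t)=\zeta\,G(u_t)/\|u_t\|+\langle g_i-g_{i'},v_\perp\rangle.$$
In both cases $|H'(t)|\le h\|v\|+|\langle g_i-g_{i'},v_\perp\rangle|$.

The indices $i,i'$ depend only on the components of the Gaussian vectors along $u_t$. The last inner product therefore has law $\mathcal N(0,2\|v_\perp\|^2)$. With $\xi$ standard normal,
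$$\mathbb E\exp\Big(\frac{H'(t)^2}{16\|v\|^2}\Big)\le\mathbb E\exp\Big(\frac{2+4\xi^2}{16}\Big)=e^{1/8}\sqrt2<2.$$
Apply Jensen's inequality in $t$, and then Fubini's theorem. ∎

The next lemma is Bakhvalov's argument [5], stated in probability.

**Lemma A.3.** *Let $b_1,\dots,b_{2n}$ be functions on $\mathcal X$ with disjoint supports and $\mu(b_i)=\gamma>0$. Let $\Delta=\sum_is_ib_i$, with independent uniform signs $s_i$. Then every $n$-label procedure has*
$$\mathbb P\big(|\hat\theta-\theta|\le\gamma\sqrt n/4\big)\le1/2.$$

*Proof.* Condition on the procedure's randomness and on the labels it sees. Some number $k\ge n$ of the supports contain no queried item, and their signs remain independent and uniform. So $\theta$ lies on a lattice of spacing $2\gamma$, with atoms of mass at most $\min\{1/2,k^{-1/2}\}$.

An interval of length $\gamma\sqrt n/2$ contains at most $\lfloor\sqrt k/4\rfloor+1$ lattice points. This number is $1$ if $k<16$, and at most $\sqrt k/2$ otherwise. ∎

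**Lemma A.4.** *Let $(V_D)_{D\in\mathcal D}$ be a finite family of quadratic forms. Suppose that $\min_DV_D(\varphi)\le v<\infty$ for every admissible $\varphi$. Then some probability vector $\pi$ satisfies $\sum_D\pi_DV_D(\varphi)\le v$ for every admissible $\varphi$.*

*Proof.* The vectors $(V_D(\varphi))_D$ form a convex set, as one sees from the maps $\sqrt t\,\varphi\oplus\sqrt{1-t}\,\varphi'$. This set is disjoint from the open orthant $(v,\infty)^{\mathcal D}$. A separating hyperplane has a nonzero, nonnegative normal. Normalize it to obtain $\pi$. ∎

### A.1 Proof of Proposition 1

By (1), $r_\tau$ is 1-Lipschitz for $d$, continuous in $\tau$, and zero at $o$. Also $r_0\equiv0$. For $\tau>0$, we have $r_\tau(x)>0$ whenever $\varphi(x)\ne0$.

Let $P$ be the number of distinct nonzero values of $\varphi$. For small $\tau$ we have $\mu(r_\tau)=P\tau$, while $\mu(r_\tau)$ stays bounded as $\tau\to\infty$. So the equation in step 1 has a positive solution if $P>L$. In both cases of step 1, $\mu(r)=L\tau$. Step 2 ensures $\rho\le4r$, so $\bar\rho\le4L\tau$.

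If $\tau=0$, there are $P\le L$ centers besides $o$. Suppose $\tau>0$, and let $z\ne o$ be a center. Since $d(z,o)>4r(z)$, the minimum in (1) is attained by a set $\mathcal T_z$. This set lies within distance $r(z)$ of $z$, and $|\mathcal T_z|/N\ge\tau/r(z)$.

Every $x\in\mathcal T_z$ has $r(x)\ge r(z)/2$. Otherwise $x$ was visited before $z$, and after that visit there was a center within $4r(x)<2r(z)$ of $x$. That center is within $3r(z)$ of $z$, so $z$ would not have been added. It follows that
$$N^{-1}\sum_{x\in\mathcal T_z}r(x)\ge\tau/2.$$
The sets $\mathcal T_z$ are disjoint, since distinct centers satisfy $d(z,z')>4\max\{r(z),r(z')\}$. As $\mu(r)=L\tau$, there are at most $2L$ of them.

Since $\rho\le N\bar\rho$, we have $K\le(2L+1)(\lceil\log_2N\rceil+1)$. On each stratum, $\sigma_k(\varphi)$ is at most the largest value of $\rho$. That value is at most $\bar\rho$ in shell $0$, and at most twice the smallest value in any other shell. Hence $\bar\sigma\le3\bar\rho\le12L\tau$. Step 4 gives $n_k\ge Bw_k$, $\sum_kn_k\le2B+K$, and $V_D(\varphi)\le\bar\sigma^2/B$. ∎

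### A.2 Proof of Proposition 2

We may assume $\tau>0$. Give item $x$ the weight $\nu(x)=r(x)/N$, so that $\nu(\mathcal X)=L\tau$.

*Step 1: Neighborhoods have small weight.* Let $r(x)>0$ and $\mathcal T=\{x'\in\mathcal X:d(x,x')<r(x)/2\}$. Using this set in (1) shows that $r(x)\le\tau N/|\mathcal T|$. Since $r\le3r(x)/2$ on $\mathcal T$,
$$\nu(\mathcal T)\le3\tau/2.\tag{2}$$

*Step 2: Rounding gives many disjoint patterns.* Take $\Psi$ from Lemma A.1. Choose $m=\lceil(CL)^6\rceil$ so that the bound in Lemma A.2(b) is at most $1/L$. Then $h\ge c/\sqrt{\log(2n)}$. For $i\le m$ define
$$\psi_i(x)=\mathbf 1\{W(\Psi(x))=i\}\,\min\{G(\Psi(x)),\,hr(x)\},\qquad\beta_i=\mu(\psi_i).$$
These functions are nonnegative, have disjoint supports, and vanish at $o$.

We always have $\sum_i\beta_i\le hL\tau$. By Lemma A.2(a), $\mathbb E\sum_i\beta_i\ge0.9hL\tau$. Next, split pairs of items according to whether $d(x,x')<r(x)/2$. By (2), Lemma A.1(c) and Lemma A.2(b),
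$$\mathbb E\sum_i\beta_i^2\le h^2\sum_{x,x'}\nu(x)\nu(x')\,\mathbb P\big(W(\Psi(x))=W(\Psi(x'))\big)\le h^2L\tau\Big(\frac{3\tau}2+\frac{L\tau}L\Big)=\frac52h^2L\tau^2.$$
Apply Markov's inequality to $hL\tau-\sum_i\beta_i$ and to $\sum_i\beta_i^2$. It follows that the event
$$\mathcal G=\Big\{\sum_i\beta_i\ge\tfrac12hL\tau\ \text{ and }\ \sum_i\beta_i^2\le\tfrac{25}2h^2L\tau^2\Big\}$$
has probability at least $3/5$.

Put $\gamma=50h\tau$. On $\mathcal G$, the $\beta_i$ exceeding $\gamma$ sum to at most $hL\tau/4$. The others therefore sum to at least $hL\tau/4=4n\gamma$. From these, greedily form $2n$ disjoint groups, each with total in $[\gamma,2\gamma)$. Add the functions in each group and scale the sum down to have mean $\gamma$.

This gives $b_1,\dots,b_{2n}$ with disjoint supports. Every signed sum $\sum_is_ib_i$ equals $F_a\circ\Psi$ for some $a\in[-1,1]^m$.

*Step 3: All signed sums satisfy the constraints.* Write $I_{xx'}=I(\Psi(x),\Psi(x'))$, with $I_{xx'}=0$ if the two vectors agree. Put $C_2=16C_1^2$. By Lemma A.1(b) and Lemma A.2(c),
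$$\mathbb E\exp\Big(\frac{I_{xx'}^2}{C_2d(x,x')^2}\Big)\le2\qquad\text{whenever }d(x,x')>0.\tag{3}$$
For a constraint $\mathcal E_j$ with coefficients $c_{xx'}$, put $S_j=\sum c_{xx'}I_{xx'}^2$. Then $\mathcal E_j(F_a\circ\Psi)\le S_j$ for all $a$ simultaneously. By admissibility, the weights $c_{xx'}d(x,x')^2$ sum to at most one. Convexity of the exponential and (3) give
$$\mathbb E\exp(S_j/C_2)\le2.\tag{4}$$

If $M\le N$, a union bound in (4) gives $\max_jS_j\le C_2\log(4M)$ with probability at least $1/2$. If $M>N$, use a union bound in (3) over the at most $N^2$ pairs. With probability at least $1/2$, all pairs satisfy $I_{xx'}^2\le C_2\log(4N^2)\,d(x,x')^2$.

In either case $\sup_jS_j\le2C_2\Lambda$ with probability at least $1/2$. This event intersects $\mathcal G$. For an outcome in both,
$$(2C_2\Lambda)^{-1/2}\sum_is_ib_i\in\mathcal F\qquad\text{for all signs }s.$$
Lemma A.3 now gives
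$$\varepsilon_n\ge\frac{\gamma\sqrt n}{4\sqrt{2C_2\Lambda}}\ge\frac{c\,\tau\sqrt n}{\sqrt{\Lambda\log(2n)}}.$$

*Step 4: Constraints in expectation.* By (4), $\mathbb E[S_j\mid\mathcal G]\le\frac53C_2\log2\le2C_2$ for every $j$. Draw the Gaussian vectors conditionally on $\mathcal G$, and draw independent uniform signs. The random error $(2C_2)^{-1/2}\sum_is_ib_i$ satisfies every constraint in expectation. Lemma A.3, applied conditionally on the Gaussian vectors, gives $\bar\varepsilon_n\ge c\tau\sqrt{n/\log(2n)}$. ∎

### A.3 Proof of Theorem 1

Let $\mathcal D$ be the finite set of designs satisfying part 1. By Propositions 1 and 2, for each admissible $\varphi$, Stratify returns some $D\in\mathcal D$ with
$$V_D(\varphi)\le v:=C\,\frac{n\log(2n)}B\min\{\Lambda\varepsilon_n^2,\bar\varepsilon_n^{\,2}\}.$$
If $v=\infty$, any $D\in\mathcal D$ will do. Otherwise Lemma A.4 gives the required random design.

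Now suppose that $M$ is finite and $\mathcal F$ is bounded. The average form is then positive definite, so the coordinates in Algorithm 1 exist. In these coordinates, every $\Gamma\in\mathcal C$ has $\|\Gamma\|_F\le\operatorname{tr}\Gamma\le1$. Also $\operatorname{tr}\mathcal E_j\le MN$, so $\Gamma_0\in\mathcal C$.

It follows that $\langle V_t,\Gamma_t+\Gamma_0\rangle\le2v$. Since all three matrices are positive semidefinite,
$$\langle V_t,\Gamma_t\rangle\le2v,\qquad\|V_t\|_F\le\operatorname{tr}V_t\le2MNv.$$
Fix $\Gamma\in\mathcal C$. Exact projection does not increase the distance to $\Gamma$, and the approximation adds at most $5/T$ to its square. Thus
$$\|\Gamma_{t+1}-\Gamma\|_F^2\le\|\Gamma_t-\Gamma\|_F^2-\frac{2\langle V_t,\Gamma-\Gamma_t\rangle}{\sqrt T\,\|V_t\|_F}+\frac6T.$$
Summing gives $\sum_t\langle V_t,\Gamma-\Gamma_t\rangle/\|V_t\|_F\le\frac72\sqrt T$. The returned design therefore satisfies
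$$\mathbb E\langle V_D,\Gamma\rangle\le2v+\frac72\sqrt T\cdot\frac{2MNv}T=9v.$$

It remains to bound the running time. The inner minimum in (1) is attained by a set of nearest neighbors of $x$. So $\mu(r_\tau)$ is an explicit piecewise linear function of $\tau$ with polynomially many pieces, and Stratify takes polynomial time.

The set $\mathcal C$ lies in the unit ball and contains the ball of radius $1/(2MN)$ about $\Gamma_0/2$. It has a polynomial-time separation oracle. The ellipsoid method [17] minimizes a convex quadratic over such a set, to inverse-polynomial accuracy, in polynomial time. By strong convexity, this yields the approximate projections. ∎

### A.4 Proof of Corollary 2

The first inequality follows from Proposition 2, because Proposition 1 gives $\bar\rho\le4L\tau$ with at most $2L=1600n$ centers.

For the second, fix an admissible $\varphi$ and an optimal set $Z$ of at most $n$ centers. Let $z(x)$ be a nearest point of $Z\cup\{o\}$. Define $\rho$, $\bar\rho$ and the shells as in Algorithm 1, and put $u(x)=2^s$ on shell $s$. Then $\rho\le\bar\rho u$, $\mu(u)\le3$ and $\bar\rho\le Q_n$.

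Label the centers, which determines $\mu(\Delta\circ z)$. Estimate $\mu(\Delta-\Delta\circ z)$ by importance sampling, using $n$ draws with probabilities proportional to $u$. The resulting estimator is unbiased, and its variance form at $\varphi$ is at most
$$\mu(u)\,\mu(\rho^2/u)/n\le3Q_n^2/n.$$
There are finitely many possible pairs $(z,u)$. By Lemma A.4, a mixture of these estimators has mean squared error at most $3Q_n^2/n$ on $\mathcal F$. Apply Chebyshev's inequality. ∎

### A.5 Proof of Theorem 2

If $B\ge N$, label every item. Assume $B<N$.

*Step 1: A short list contains a good design.* For each $j$, let $\mathcal L_j$ consist of $0$ and all powers of two that lie in $[c_{xx'}N^{-4},\,8c_{xx'}N^2]$ for some positive coefficient $c_{xx'}$ of $\mathcal E_j$. For $\ell\in\prod_j\mathcal L_j$, let
$$\mathcal F^\ell=\{\Delta'\in[-1,1]^{\mathcal X}:\mathcal E_j(\Delta')\le\ell_j\ \forall j\}.$$
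This is a second-moment class; a zero bound is expressed by the constraints $t\mathcal E_j\le1$ for all $t>0$. The number $J$ of these classes satisfies $\log J\le CM\log N$. Draw one design for each class from Theorem 1.

Given $\Delta$, sort its values on $\mathcal X_o$. Collapse each consecutive gap smaller than $N^{-2}$ to zero, keeping the value $0$ at $o$. Call the result $\tilde\Delta$. No pairwise difference has increased in absolute value, every nonzero difference is at least $N^{-2}$, and $|\Delta-\tilde\Delta|\le1/N$.

Suppose $\mathcal E_j(\tilde\Delta)>0$, and let $c^*$ be the largest coefficient of a pair on which $\tilde\Delta$ differs. Then $c^*N^{-4}\le\mathcal E_j(\tilde\Delta)\le4c^*N^2$. Rounding up to powers of two therefore gives an $\ell$ with
$$\tilde\Delta\in\mathcal F^\ell\subset\sqrt2\,\mathcal F_\Delta.$$
Every design on the list has $V_D(g)\le\mu(g^2)/B$ for all $g$. So the design drawn for this $\ell$ satisfies
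$$\mathbb EV_D(\Delta)\le2\,\mathbb EV_D(\tilde\Delta)+\frac2{BN^2}\le\frac15\varepsilon_n(\mathcal F_\Delta)^2+\frac2{B^2},\tag{5}$$
provided the constant in the condition on $B$ is large enough.

*Step 2: The pilot selects a good design.* Condition on the list. Generate a Poisson process of rate $B$ on $[0,1]$, and attach an independent uniform item to each point. These items form the pilot.

To score a design $D$, divide $[0,1]$ into $n_k$ equal slots for each stratum $k$. If a slot contains at least two points with items in $\mathcal A_k$, take the first two such items $X,X'$ and score $(\Delta(X)-\Delta(X'))^2/4$. Otherwise score zero. Let $U_D$ be the total over strata and slots. For fixed $D$, this is a sum of independent $[0,1]$-valued variables.

The number of relevant points in a slot is Poisson with mean $a_k=Bw_k/n_k\le1$. It is at least two with probability between $a_k^2/(2e)$ and $a_k^2/2$. Given that event, the expected score is $\sigma_k(\Delta)^2/2$. Hence $u_D=\mathbb EU_D$ satisfies
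$$\frac{B^2V_D(\Delta)}{4e}\le u_D\le\frac{B^2V_D(\Delta)}4.$$
Since $e^{-z}\le1-0.6z$ on $[0,1]$, we have $\mathbb E\exp(0.6u_D-U_D)\le1$. By Jensen's inequality, $\mathbb E\max_D(0.6u_D-U_D)\le\log J$. If $\hat D$ minimizes $U_D$, then $0.6\,\mathbb Eu_{\hat D}\le\min_Du_D+\log J$. Therefore
$$\mathbb EV_{\hat D}(\Delta)\le5\min_DV_D(\Delta)+\frac{19\log J}{B^2}.\tag{6}$$

Run $\hat D$ on fresh draws, so that the estimator is unbiased. To enforce the budget, leave the pilot unlabeled and use the first design whenever the process has more than $3B$ points. This has probability at most $e^{-B}$, and adds at most $e^{-B}/B\le B^{-2}$ to the variance.

The procedure uses at most $3B+2B+K\le6B$ labels. Averaging (6) over the list and using (5) proves the theorem. ∎

### A.6 Proof of Theorem 3

Let $\mathcal X=\mathbb Z_q^p$, with $q$ prime and $p$ large. In (a), $q$ is a sufficiently large absolute constant. In (b), $q\in[p,2p]$. Let $n=q^s$ be the smallest power of $q$ that is at least $2\cdot8^p$.

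*Step 1: Stratified designs have large variance.* Both classes below contain the $2p$ test functions
$$\frac1{2\pi}\cos\frac{2\pi x_i}q,\qquad\frac1{2\pi}\sin\frac{2\pi x_i}q,\qquad i=1,\dots,p.$$
The average of $V_D$ over these functions is $V_D(\varphi)$, where $\varphi(x)=(8\pi^2p)^{-1/2}(\omega^{x_i})_{i\le p}\in\mathbb C^p$ and $\omega=e^{2\pi\sqrt{-1}/q}$.

Let $X$ be uniform on $\mathbb Z_q$, let $a\in\mathbb C$, and let $t\ge16$. Splitting according to whether $|\omega^X-a|\le t^{-1/4}$ gives
$$\mathbb E\exp(-t|\omega^X-a|^2)\le t^{-1/4}+q^{-1}+e^{-\sqrt t}.$$
Fix an absolute constant $t$ so that this is at most $1/(40e)$ for all sufficiently large $q$. By Chernoff's bound, for every $a\in\mathbb C^p$, at most a fraction $40^{-p}$ of the pool satisfies $\sum_i|\omega^{x_i}-a_i|^2\le p/t$.

Consider a design with at most $B\le20^p$ labels, and hence at most $20^p$ strata. At least half of the items have $\varphi(x)$ at distance at least $(8\pi^2t)^{-1/2}$ from the mean of $\varphi$ on their stratum. By the Cauchy–Schwarz inequality,
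$$V_D(\varphi)\ge\frac1B\Big(\sum_kw_k\sigma_k(\varphi)\Big)^2\ge\frac cB.\tag{7}$$
So every random stratified design with budget $B\le20^p$ has mean squared error at least $c/B$ on some test function.

*Step 2: A competitor that is exact on low frequencies.* Let $\Omega$ be the image in $\mathbb Z_q^p$ of $\{k\in\mathbb Z^p:\|k\|_1\le p\}$. Then $|\Omega|\le2^p\binom{2p}p\le8^p$.

For a uniform matrix $R\in\mathbb Z_q^{p\times s}$ and $k\ne0$, we have $\mathbb P(R^\top k=0)=1/n$. Condition on $R^\top k\ne0$ for all $k\in\Omega\setminus\{0\}$. This event has probability at least $1/2$.

Draw a uniform $X_0\in\mathcal X$, and average $\Delta$ over the $n$ points $X_0+Rz$, $z\in\mathbb Z_q^s$. Given $R$, this average is unbiased for $\mu(\Delta)$. Its variance is the sum of the squared Fourier coefficients $|\hat\Delta(k)|^2$ over $k\ne0$ with $R^\top k=0$. Its mean squared error is therefore at most
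$$\frac2n\operatorname{tail}(\Delta),\qquad\text{where }\operatorname{tail}(\Delta)=\sum_{k\notin\Omega}|\hat\Delta(k)|^2.\tag{8}$$

*Step 3: Part (a).* Let $\mathbf e_i$ be the $i$th coordinate vector, and take the single constraint
$$\mathcal E(\Delta)=\mu(\Delta^2)+\sum_{i=1}^p\mu\big((\Delta(\cdot+\mathbf e_i)-\Delta)^2\big)\le1.$$
The test functions satisfy it. Represent $k\notin\Omega$ with $|k_i|\le q/2$. The eigenvalue of $\mathcal E$ at $k$ is at least
$$\sum_i4\sin^2(\pi k_i/q)\ge16\|k\|_2^2/q^2\ge16\|k\|_1/q^2\ge16p/q^2.$$
Hence $\operatorname{tail}(\Delta)\le C\mathcal E(\Delta)/p$, and (8) gives $\bar\varepsilon_n^{\,2}\le C/(np)$.

By (7), a stratified design that matches this needs $B\ge\min\{20^p,cnp\}$. Since $n<2q8^p$, the minimum equals $cnp$ for large $p$. Finally, $p=\log N/\log q$.

*Step 4: Part (b).* For a probability vector $\lambda\in\mathbb R^p$, define a pseudometric on the torus $(\mathbb R/\mathbb Z)^p$ by
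$$d_\lambda(u,u')^2=\sum_i\lambda_i\operatorname{dist}(u_i-u_i',\mathbb Z)^2.$$
Let $\mathcal F$ consist of those $\Delta\in[-1,1]^{\mathcal X}$ for which some $\lambda$ satisfies
$$(\Delta(x)-\Delta(x'))^2\le d_\lambda(x/q,x'/q)^2\qquad\text{for all }x,x'\in\mathcal X.$$
The right side is linear in $\lambda$. The permitted arrays of squared differences therefore form a compact convex set that is closed under decreasing entries. So $\mathcal F$ is a second-moment class. It contains the test functions, with $\lambda$ a coordinate vector.

Fix $\Delta\in\mathcal F$ and its $\lambda$. Extend it to the torus by
$$g(u)=\min_x\{\Delta(x)+d_\lambda(u,x/q)\}.$$
This function is 1-Lipschitz for $d_\lambda$. It does not depend on the coordinates with $\lambda_i=0$, and $\sum_{\lambda_i>0}(\partial_ig)^2/\lambda_i\le1$ almost everywhere. On its Fourier support, the Cauchy–Schwarz inequality gives $\|k\|_1^2\le\sum_{\lambda_i>0}k_i^2/\lambda_i$. By Parseval's identity,
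$$4\pi^2\sum_{k\in\mathbb Z^p}\|k\|_1^2\,|\hat g(k)|^2\le1.$$
Thus $g$ is within $1/(2\pi p)$ in $L^2$ of a trigonometric polynomial $g_0$ with frequencies $\|k\|_1\le p$.

By averaging, there is a shift $u\in[0,1/q]^p$ for which $g-g_0$ has root mean square at most $1/(2\pi p)$ on the grid $\{x/q+u:x\in\mathcal X\}$. Also $|\Delta(x)-g(x/q+u)|\le1/q$. The function $x\mapsto g_0(x/q+u)$ has all its frequencies in $\Omega$. Hence
$$\operatorname{tail}(\Delta)^{1/2}\le\frac1{2\pi p}+\frac1q\le\frac2p.$$
By (8), $\varepsilon_n^2\le24/(np^2)$. By (7), a stratified design that matches this needs $B\ge\min\{20^p,cnp^2\}$, which equals $cnp^2$ for large $p$. Since $N=q^p$ with $p\le q\le2p$, we have $p\ge c\log N/\log\log N$. ∎
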